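\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myProp}{Proposition}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reg}{{\rm R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Multi-Agent Forecasting with\\ Optimal Regret in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a system of $N$ agents, each of which must be forecast online almost as well as by the best linear predictor that uses one partner. The collaborative prediction unit (CoPU) of Li et al.\ updates all $N^2$ pairs in every round. We show that this quadratic cost can be avoided without giving up regret. Under the same assumptions, with no smoothness, sparsity or stochastic model, a randomized unit gives every agent expected average regret at most $\sqrt{3\ln(2N)/T}$ after $T$ rounds, once $T$ exceeds a model-dependent multiple of $\ln N$. This order is optimal. The amortized cost of a round for the whole system is $O(N^{1.68}+N^{2+\epsilon}/\sqrt T)$, which is $O(N^{1.68})$ for all $T\ge N^{0.65}$. The unit predicts from a sampled graph and charges the loss caused by sampling to the partners. Its update then splits into a sparse part and a low-rank part, and the latter is batched by fast matrix multiplication. Under the Strong Exponential Time Hypothesis, no forecaster that outputs its graph can obtain a polynomial saving at subpolynomial horizons.
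\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multi-agent system, such as a road network or a moving body, the past of one agent often helps to forecast another. When the data arrive as a stream, the useful partners have to be discovered while predictions are being made. There are $N^2$ ordered pairs to consider, although a round brings only $N$ new measurements.

Li et al.~\cite{Li} introduced the collaborative prediction unit (CoPU) for this task. It trains pairwise predictors by online gradient descent and mixes them with multiplicative edge weights. Their main theorem concerns a linear autoregressive predictor with parameter norm at most $C$, and convex losses in $[0,1]$ with gradient norm at most $L$. For learning rate $\eta$, it bounds an agent's average regret against its best pair by
\begin{equation}\label{eq:old}
\Reg_T\le \frac{\ln N}{\eta T}+\frac{C^2}{2\eta T}+\frac{\eta L^2}{2}+\eta .
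\end{equation}
A round costs $\Theta(N^2)$ operations for a fixed model. To our knowledge, every other method with regret of order $\sqrt{\ln N/T}$ also pays at least $N^2$. Methods that consult only $k$ partners per agent lose a factor $\sqrt{N/k}$ in regret~\cite{Seldin}.

This work improves the bound and its cost together. For $\eta\le1/(100\max\{1,CL\})$, our \emph{sampled collaborative prediction unit} (S-CoPU) satisfies
\begin{equation}\label{eq:new}
\E\,\Reg_T\le\frac{\ln 2N}{\eta T}+\frac{3\eta}{4}
\end{equation}
for every agent. After initialization, it serves all agents in $O(N^{1.68}+\eta N^{2+\epsilon})$ amortized operations per round.

The difficulty is that cheap updates and cheap predictions pull in opposite directions. If an agent linearizes its loss at the aggregated prediction, the update of all pairs has low rank and can be postponed. However, forming the aggregated predictions is then a dense matrix--vector product in every round. Sampling the partners avoids this product, but a convex loss penalizes the sampling noise, and the penalty does not decrease with $T$. We charge this penalty exactly to the partners, according to their influence on the tangent plane of the loss. The squared influences have a bounded sum, so it suffices to estimate a small fraction of them in each round.

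We make three contributions.
\begin{itemize}
\item We construct S-CoPU and prove \eqref{eq:new}, together with a high-probability bound (Theorem~\ref{thm:regret}).
\item We run all $N$ units in subquadratic time, with no upper limit on the horizon (Theorem~\ref{thm:main}). This is the main result.
\item We reduce approximate closest pair to the forecasting problem. This shows, conditionally, that the saving requires a horizon polynomial in $N$ (Proposition~\ref{prop:lower}).
\end{itemize}
The results are asymptotic. The constants are large, the fast unit is randomized, and we report no experiments.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:unit} builds and analyzes one unit. Section~\ref{sec:network} assembles the units and bounds their cost, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
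Three lines of research bear on our result.

\mypar{Multi-agent forecasting}
Relational models such as~\cite{Kipf} infer a graph by processing all pairs of agents. CoPU~\cite{Li} adds online training and a regret bound, using the combination of gradient descent and multiplicative weights found in online multi-kernel learning~\cite{Shen}. We keep its linear model, its assumptions and its benchmark.

\mypar{Online learning for prediction}
Later meta-algorithms, for example~\cite{Pasteris}, strengthen the benchmark but still update every expert. For unstructured experts, observing $k$ out of $N$ forces average regret $\Omega(\sqrt{N/(kT)})$~\cite{Seldin}. Hazan and Koren~\cite{HK} obtain sublinear time from an oracle for the best expert, with regret polynomial in $N$. We use no such oracle. Our saving comes from sharing work among the $N$ learning problems.

On a Euclidean ball, a bounded range is known to replace a Lipschitz constant up to logarithmic factors~\cite{RS,Feldman}. Soft-Bayes~\cite{Orseau} controls large gradients through a one-sided bound. The absence of $C$ and $L$ from \eqref{eq:new} is in the same spirit.

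\mypar{Fast all-pairs computation}
Valiant~\cite{Valiant} used fast matrix multiplication to find correlated pairs offline in subquadratic time. Batching low-rank updates is standard in dynamic algebraic algorithms~\cite{Sankowski}, including the maintenance of attention matrices~\cite{Brand}. Rejection sampling from outdated exponential weights appears in~\cite{Bouland}. We use the last two techniques. They do not by themselves remove the sampling penalty of a nonlinear loss.

\section{Problem Formulation}\label{sec:problem}
In round $t$, the pair $(p,q)\in[N]^2$ has a feature vector $z_t^{(p,q)}$. A collaborative predictor forecasts agent $p$ by $\Theta z_t^{(p,q)}$ for a matrix $\Theta$. Norms are Euclidean or Frobenius. We multiply the features by $C$, so the parameter constraint is $\|\Theta\|\le1$.

In the autoregressive model of~\cite{Li}, the features list the observed window $x^{(p)}$ and the entrywise powers $(x^{(q)}-x^{(p)})^j$ up to a fixed order. By the binomial theorem,
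\begin{equation}\label{eq:sep}
z_t^{(p,q)}=U_t^{(p)}\phi_t^{(q)},
\end{equation}
where the vector $\phi_t^{(q)}$ lists $1$ and the powers of $x^{(q)}$, and the matrix $U_t^{(p)}$ depends only on $x^{(p)}$. We allow any features of the form \eqref{eq:sep}. Let $d$ bound the dimensions of $\phi$, $z$ and the predictions.

Agent $p$ outputs $\hat y_t^{(p)}$ and then receives its loss function $\ell_t^{(p)}$. Its average regret is
\[
\Reg_T=\frac1T\Big(\sum_{t=1}^T\ell_t^{(p)}(\hat y_t^{(p)})-\min_{q\in[N],\,\|\Theta\|\le1}\sum_{t=1}^T\ell_t^{(p)}(\Theta z_t^{(p,q)})\Big).
\]
The stream is arbitrary, but does not depend on the forecaster's random choices. We count real arithmetic operations, elementary functions, uniform random draws, and evaluations of a loss or its gradient. Constants in running times may depend polynomially on $d$ and on
\[
\lambda=\max\{1,CL\}.
\]

We keep one parameter per pair, and \eqref{eq:old} should also be read this way. The architecture in~\cite{Li} shares one parameter, but its proof lets that parameter follow the gradients of the pair being compared. Convexity and boundedness do not suffice for a deterministic unit with one shared parameter. Indeed, take two partners, a scalar $\theta_t\in[-1,1]$ and the loss $(1-y)/2$. Present the features $(0,-1)$ if $\theta_t\ge0$, and $(1,0)$ otherwise. The unit loses at least $1/2$ per round, while one of $(q,\theta)=(1,1),(2,-1)$ loses at most $1/4$ on average.

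\section{Sampled Collaborative Prediction Unit}\label{sec:unit}
In this section we fix an agent and omit $p$. We also omit $t$ within a round. The unit has a learning rate $\eta$ and two sampling parameters $m,n>0$.

\subsection{Collaborative graph}
The edge to partner $q$ carries a scalar $a_q$ and a matrix $S_q$, both initially zero. They determine a weight, a parameter and a prediction:
\[
W_q=e^{a_q}\cosh\|S_q\|,\qquad w_q=\frac{W_q}{\sum_kW_k},\qquad
\Theta_q=\frac{\tanh\|S_q\|}{\|S_q\|}\,S_q,\qquad h_q=\Theta_qz_q .
\]
Here $\Theta_q=0$ if $S_q=0$. The full aggregate $\bar y=\sum_qw_qh_q$ is used only in the analysis.

\subsection{Model design}
\mypar{Sampling the partners}
Before the round, the unit fixes a set $K\subseteq[N]$ of partners that are always kept, and probabilities
\begin{equation}\label{eq:pi}
\pi_q\ge\max\{mw_q,\ n/N\}\qquad(q\notin K).
\end{equation}
Any such choice is allowed; Section~\ref{sec:network} gives an efficient one. A \emph{pool} $P$ contains each $q\notin K$ independently with probability $\pi_q$.

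Let $M$ be the least power of two exceeding $|P|$, and let $H$ be the $M\times M$ Sylvester--Hadamard matrix. Give each $q\in P$ its own nonconstant column $j(q)$ and an independent uniform sign $s_q$. Define
\[
J_i=K\cup\{q\in P: s_qH_{i,j(q)}=1\},\qquad i=1,\dots,M.
\]
Each $q\in P$ belongs to exactly half of these sets. Given $P$, each $J_i\setminus K$ is a uniformly random subset of $P$. Thus $J_1$ contains the partners independently, with probabilities $\chi_q=1$ for $q\in K$ and $\chi_q=\pi_q/2$ otherwise.

\mypar{Aggregation}
For $J\subseteq[N]$ put
\[
v_q=\frac{w_q}{\chi_q},\qquad V_J=\sum_{q\in J}v_q,\qquad y_J=\frac1{V_J}\sum_{q\in J}v_qh_q,
\]
with $y_\emptyset=0$. The unit independently draws one more partner $q_0\sim w$ and predicts
\[
\hat y=y_{J_1\cup\{q_0\}} .
\]

\subsection{Optimization}
Write $\tau_J(y)=\ell(y_J)+\ip{\nabla\ell(y_J)}{y-y_J}$ for the tangent of the loss at $y_J$. For an affine function $f$, let
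\[
\|f\|_q=|f(0)|+\|z_q\|\,\|\nabla f\|=\max_{\|\Theta\|\le1}|f(\Theta z_q)| .
\]
After receiving $\ell$, the unit forms the affine functions
\[
\bar\tau=\frac1M\sum_{i}\tau_{J_i},\qquad
\hat A_q^+=\frac2M\sum_{i:\,q\in J_i}\tau_{J_i},\qquad
\hat A_q^-=\frac2M\sum_{i:\,q\notin J_i}\tau_{J_i}\qquad(q\in P).
\]
The \emph{correction} of partner $q$ is
\[
\rho_q=\frac{1-\chi_q}{\pi_q}\,(\hat A_q^+-\hat A_q^-)\quad(q\in P),\qquad \rho_q=0\quad(q\notin P).
\]
Let $\iota_q=1$ if $\eta\|\rho_q\|_q\le1/4$, and $\iota_q=0$ otherwise. Set
\[
\sigma_q=\iota_q\big(\rho_q-\eta\|\rho_q\|_q^2\big),\qquad f_q=\bar\tau+\sigma_q .
\]
Every edge is updated by
\begin{equation}\label{eq:update}
a_q\leftarrow a_q-\eta f_q(0),\qquad S_q\leftarrow S_q-\eta\,(\nabla f_q)z_q^\top .
\end{equation}
The term $\bar\tau$ is common to all partners, and $\sigma_q$ vanishes outside the pool.

\subsection{Comparison with previous works}
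Several components are classical. The hyperbolic weights are a vector form of exponentiated gradient~\cite{KW}. They are multiplicative updates on second-order cones~\cite{Cany}, and the $\cosh$ potential appears in the martingale bounds of Pinelis~\cite{Pinelis}. The extra draw $q_0$ follows Midzuno's device for ratio estimators~\cite{Midzuno}. The sets $J_i$ are balanced half-samples~\cite{McCarthy}, and the smallness of the corrections is related to the stability of bagging~\cite{Soloff}. The term $-\eta\|\rho_q\|_q^2$ is an optimistic bias of the kind used for high-probability bandit bounds~\cite{CBL}.

The new step is to combine these components into losses $f_q$ that pay for the sampling noise, while agreeing on all but a vanishing fraction of the partners.

\subsection{Theoretical interpretation}
We use the two assumptions of~\cite{Li}, written for the rescaled features. The symbol $\nabla\ell$ may denote any fixed choice of subgradient.

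\smallskip\noindent\textbf{(AS1)} \emph{Each map $\Theta\mapsto\ell(\Theta z_q)$ is convex.}

\noindent\textbf{(AS2)} \emph{For all $q$ and $\|\Theta\|\le1$, we have $\ell(\Theta z_q)\in[0,1]$ and $\|\nabla\ell(\Theta z_q)z_q^\top\|\le CL$.}

\smallskip
Let $\zeta=\max_q\|z_q\|$ and $\Y=\{y:\|y\|\le\zeta\}$. The ball $\Y$ contains every $y_J$, and it is exactly the set of possible predictions of the pair with the longest feature vector. So on $\Y$ the loss is convex, lies in $[0,1]$, and satisfies $\zeta\|\nabla\ell\|\le\lambda$. Hence every average $\tau$ of tangents obeys
\begin{equation}\label{eq:tangent}
\tau\le\ell\le1\ \text{ on }\Y,\qquad -\lambda\le\tau(0)\le1,\qquad \zeta\|\nabla\tau\|\le\lambda .
\end{equation}
Throughout this subsection we assume AS1, AS2 and
\begin{equation}\label{eq:param}
\eta\le\frac1{100\lambda},\qquad m\ge2\cdot10^4\lambda^4,\qquad n\min\{m,n\}\ge(400\lambda)^2N .
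\end{equation}
Let $\E_t$ denote expectation given all earlier rounds.

The first lemma shows that the corrected tangents account for the whole loss of the sampled prediction, yet overcharge no partner in expectation.

\begin{myLem}\label{lem:bias}
In every round:
\begin{enumerate}
\item[(i)] $\E_t\sum_qw_q(\bar\tau+\rho_q)(h_q)=\E_t\,\ell(\hat y)$.
\item[(ii)] $\E_t(\bar\tau+\iota_q\rho_q)\le\ell$ on $\Y$, for every $q$.
\end{enumerate}
\end{myLem}

\begin{proof}
Write $J=J_1$, and put $A_q^+=\E_t\tau_{J\cup\{q\}}$ and $A_q^-=\E_t\tau_{J\setminus\{q\}}$. Given $P$, all the sets $J_i$ have the same law. Since the partners are sampled independently,
\[
\E_t\bar\tau=\chi_qA_q^++(1-\chi_q)A_q^-\quad\text{for all }q,\qquad
\E_t[\hat A_q^\pm\mid q\in P]=A_q^\pm\quad\text{for }q\notin K.
\]
It follows that $\E_t\rho_q=(1-\chi_q)(A_q^+-A_q^-)$, and so $\E_t(\bar\tau+\rho_q)=A_q^+$ for all $q$.

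For any set function $G$, independence also gives $w_q\E_tG(J\cup\{q\})=v_q\E_t[\mathbf 1\{q\in J\}G(J)]$. We use this twice, together with the fact that $\tau_J$ is affine and $\tau_J(y_J)=\ell(y_J)$:
\[
\sum_qw_qA_q^+(h_q)=\E_t\sum_{q\in J}v_q\tau_J(h_q)=\E_t[V_J\,\ell(y_J)]
=\sum_qw_q\E_t\,\ell(y_{J\cup\{q\}})=\E_t\,\ell(\hat y).
\]
This proves (i).

For $q\in K$, part (ii) follows from \eqref{eq:tangent}. For $q\notin K$, the identities above give
\[
\E_t(\bar\tau+\iota_q\rho_q)=\chi_qA_q^++(1-\chi_q)\,\E_t\big[\iota_q\hat A_q^++(1-\iota_q)\hat A_q^-\mid q\in P\big].
\]
The right side is an average of tangents, so \eqref{eq:tangent} applies again.
\end{proof}

Next we bound the corrections and the sampling error
\[
\Delta=\frac1{M\zeta}\sum_{i=1}^M\|y_{J_i}-\bar y\|\in[0,2],
\]
where $\Delta=0$ if $\zeta=0$.

\begin{myLem}\label{lem:size}
For every outcome of the sampling,
\[
\sum_qw_q\|\rho_q\|_q^2\le10^{-4},\qquad \frac1N\sum_q\|\rho_q\|_q^2\le10^{-4}.
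\]
Moreover, $\E_t\Delta\le0.03/\lambda^2$.
\end{myLem}

\begin{proof}
Represent an affine $f$ by the vector $(f(0),\zeta\nabla f)$, with Euclidean length $|f|$. Then $\|f\|_q^2\le2|f|^2$, and $|\tau_J|^2\le2\lambda^2$ by \eqref{eq:tangent}. For $q\in P$,
\begin{equation}\label{eq:had}
\hat A_q^+-\hat A_q^-=\frac{2s_q}{M}\sum_iH_{i,j(q)}\,\tau_{J_i}.
\end{equation}
The columns of $H/\sqrt M$ are orthonormal, so Bessel's inequality yields
\[
\sum_{q\in P}\|\hat A_q^+-\hat A_q^-\|_q^2\le2\cdot\frac4M\sum_i|\tau_{J_i}|^2\le16\lambda^2 .
\]
By \eqref{eq:pi}, $w_q/\pi_q^2\le N/(mn)$ and $1/(N\pi_q^2)\le N/n^2$. The first two claims now follow from \eqref{eq:param}.

For the last claim let $J=J_1$, and note that $v_q\le2/m$ for $q\notin K$. The variable $V_J$ has mean $1$ and variance at most $\sum_{q\notin K}w_qv_q\le2/m$. The vector $V_J(y_J-\bar y)=\sum_{q\in J}v_q(h_q-\bar y)$ has mean zero and second moment at most
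$\frac2m\sum_qw_q\|h_q-\bar y\|^2\le2\zeta^2/m$. Since
\[
\|y_J-\bar y\|\le V_J\|y_J-\bar y\|+2\zeta|1-V_J|,
\]
we get $\E_t\Delta\le3\sqrt{2/m}\le0.03/\lambda^2$.
\end{proof}

The third lemma bounds the regret for the losses $f_q$. We restore the index $t$ and write $F_t=\sum_qw_{t,q}f_{t,q}(h_{t,q})$.

\begin{myLem}\label{lem:pot}
For every outcome of the sampling, every $q^*$ and every $\|\Theta^*\|\le1$,
\[
\sum_{t=1}^T\big(F_t-f_{t,q^*}(\Theta^*z_{t,q^*})\big)\le\frac{\ln2N}{\eta}+\frac23\eta T+\frac52\eta\lambda^2\sum_{t=1}^T\Delta_t .
\]
\end{myLem}

\begin{proof}
\emph{Step 1: one update.} Define
\[
Q_q(f)=f(0)^2+\|z_q\|^2\|\nabla f\|^2+2f(0)\ip{\nabla f}{h_q}.
\]
As $\|h_q\|\le\|z_q\|$, this is a nonnegative quadratic form with $Q_q(f)\le\|f\|_q^2$.

Let $D=-\eta(\nabla f_q)z_q^\top$, $s=\|S_q\|$ and $\mu=\|D\|$. Write $\ip{S_q}{D}=\kappa s\mu$ with $|\kappa|\le1$. Then
\[
\|S_q+D\|^2=\tfrac{1+\kappa}2(s+\mu)^2+\tfrac{1-\kappa}2(s-\mu)^2 .
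\]
The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has positive coefficients. Therefore
\[
\frac{\cosh\|S_q+D\|}{\cosh s}\le\cosh\mu+\kappa\tanh s\,\sinh\mu=\E e^Z,
\]
where $Z\in\{-\mu,\mu\}$ is an auxiliary variable with mean $\kappa\mu\tanh s=\ip{D}{\Theta_q}$.

The variable $Z-\eta f_q(0)$ has mean $-\eta f_q(h_q)$ and second moment $\eta^2Q_q(f_q)$. Its absolute value is at most $\eta\|f_q\|_q\le2\eta\lambda+\frac14+\frac1{16}<\frac12$. Since $e^x\le1+x+\frac35x^2$ for $x\le\frac12$, the update multiplies $W_q$ by at most $1-\eta f_q(h_q)+\frac35\eta^2Q_q(f_q)$.

Let $\Psi$ be the value of $\frac1N\sum_qW_q$ after round $T$; its initial value is $1$. Let $\mathcal Q$ be the sum of $\sum_qw_qQ_q(f_q)$ over all rounds. We obtain
\begin{equation}\label{eq:upper}
\ln\Psi\le-\eta\sum_tF_t+\tfrac35\eta^2\mathcal Q .
\end{equation}

\emph{Step 2: the second moment in one round.} Write $\bar\tau(y)=c+\ip gy$ and $\beta=\ip g{\bar y}$. By \eqref{eq:tangent}, $\zeta\|g\|\le1-c\le2\lambda$. Since $\ell\ge0$ on $\Y$, we also have $c+\beta=\bar\tau(\bar y)\ge-\lambda\Delta$. Thus
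\[
\sum_qw_qQ_q(\bar\tau)\le c^2+(1-c)^2+2c\beta=1+2\beta-2(1-c)(c+\beta)\le1+2\beta+4\lambda^2\Delta .
\]
Next, $\|\sigma_q\|_q\le\frac54\|\rho_q\|_q$, so Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:sigma}
\sum_qw_q\|\sigma_q\|_q^2\le80^{-2},\qquad\frac1N\sum_q\|\sigma_q\|_q^2\le80^{-2}.
\end{equation}
Young's inequality gives $Q_q(f_q)\le1.02\,Q_q(\bar\tau)+51\,Q_q(\sigma_q)$. Consequently,
\begin{equation}\label{eq:Q}
\mathcal Q\le1.028\,T+2.04\sum_t\beta_t+4.08\,\lambda^2\sum_t\Delta_t .
\end{equation}

\emph{Step 3: the sum of the $\beta_t$.} By \eqref{eq:sigma} and Cauchy--Schwarz, $F_t\ge c_t+\beta_t-\frac1{80}$. By Jensen's inequality, \eqref{eq:update} and \eqref{eq:sigma}, the final state satisfies
\[
\ln\Psi\ge\frac1N\sum_qa_q\ge-\eta\sum_t\big(c_t+\tfrac1{80}\big).
\]
Comparing with \eqref{eq:upper} and using $\eta\le0.01$ yields $\sum_t\beta_t\le T/40+0.006\,\mathcal Q$. Substitution in \eqref{eq:Q} gives $0.987\,\mathcal Q\le1.079\,T+4.08\,\lambda^2\sum_t\Delta_t$. Hence
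\begin{equation}\label{eq:Qfinal}
\tfrac35\mathcal Q\le\tfrac23T+\tfrac52\lambda^2\sum_t\Delta_t .
\end{equation}

\emph{Step 4: the comparator.} Since $\cosh\|S\|\ge\frac12e^{\ip S{\Theta^*}}$,
\[
\ln\Psi\ge a_{q^*}+\ip{S_{q^*}}{\Theta^*}-\ln2N=-\eta\sum_tf_{t,q^*}(\Theta^*z_{t,q^*})-\ln2N .
\]
Together with \eqref{eq:upper} and \eqref{eq:Qfinal}, this proves the lemma.
\end{proof}

The three lemmas give the regret of the unit.

\begin{myThm}\label{thm:regret}
Under AS1, AS2, \eqref{eq:pi} and \eqref{eq:param}, S-CoPU satisfies
\[
\E\,\Reg_T\le\frac{\ln2N}{\eta T}+\frac{3\eta}4
\]
for every $T$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\Reg_T\le\frac{\ln(4N/\gamma)}{\eta T}+\frac{3\eta}4+5\lambda\sqrt{\frac{\ln(2/\gamma)}T}.
\]
\end{myThm}

\begin{proof}
Let $(q^*,\Theta^*)$ attain the minimum in the definition of $\Reg_T$. It depends only on the stream. Put $y_t^*=\Theta^*z_{t,q^*}$ and $b_t=\iota_{t,q^*}\rho_{t,q^*}(y_t^*)$. Then $\eta|b_t|\le\frac14$ and $f_{t,q^*}(y_t^*)\le\bar\tau_t(y_t^*)+b_t-\eta b_t^2$. Define
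\begin{align*}
X_t&=b_t-\E_tb_t-\eta b_t^2,\\
\xi_t&=\big[\ell_t(\hat y_t)-F_t\big]+\big[\bar\tau_t(y_t^*)+\E_tb_t-\ell_t(y_t^*)\big]+\tfrac52\eta\lambda^2\Delta_t .
\end{align*}
Lemma~\ref{lem:pot} implies
\begin{equation}\label{eq:decomp}
T\,\Reg_T\le\frac{\ln2N}\eta+\frac23\eta T+\sum_t\xi_t+\sum_tX_t .
\end{equation}

For either value of $\iota_q$, we have $|\sigma_q(h_q)-\rho_q(h_q)|\le4\eta\|\rho_q\|_q^2$. By Lemmas~\ref{lem:bias}(i) and~\ref{lem:size}, the first bracket in $\xi_t$ therefore has conditional mean at most $4\cdot10^{-4}\eta$. The second has conditional mean at most zero by Lemma~\ref{lem:bias}(ii). The last term has conditional mean at most $0.075\,\eta$ by Lemma~\ref{lem:size}. Thus $\E_t\xi_t\le\eta/12$. Since $\E_tX_t\le0$, the first claim follows from \eqref{eq:decomp}.

For the second claim, $e^{x-x^2}\le1+x$ on $|x|\le\frac14$ gives $\E_te^{\eta X_t}\le1$. By Markov's inequality, $\sum_tX_t\le\eta^{-1}\ln(2/\gamma)$ with probability at least $1-\gamma/2$. Up to terms fixed by the past and the stream, $\xi_t$ equals
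\[
\ell_t(\hat y_t)+\ip{\nabla\bar\tau_t}{y_t^*-\bar y_t}-\sum_qw_{t,q}\sigma_{t,q}(h_{t,q})+\tfrac52\eta\lambda^2\Delta_t .
\]
This lies in an interval of length $1+4\lambda+\frac1{40}+\frac\lambda{20}\le6\lambda$. By the Azuma--Hoeffding inequality, $\sum_t\xi_t\le\eta T/12+5\lambda\sqrt{T\ln(2/\gamma)}$ with probability at least $1-\gamma/2$. Insert both bounds in \eqref{eq:decomp}.
\end{proof}

With $K=[N]$ the prediction is $\bar y$, and the first bound holds deterministically at quadratic cost. We now choose $K$ and $\pi$ so that the cost is smaller.

\section{Subquadratic Collaborative Networks}\label{sec:network}
We run one unit per agent, and postpone the common part of the update \eqref{eq:update}. Two published bounds on rectangular matrix multiplication are needed.

\smallskip\noindent\textbf{(MM1)} For every $\epsilon>0$, an $N\times k$ matrix and a $k\times N$ matrix with $k\le N^{0.321}$ can be multiplied in $O(N^{2+\epsilon})$ operations~\cite{VXXZ}.

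\noindent\textbf{(MM2)} An $r\times k$ matrix and a $k\times r$ matrix with $k\le\sqrt r$ can be multiplied in $O(r^{2.05})$ operations~\cite{LeGall,VXXZ}.

\subsection{Network architecture}
Let $\eta\le1/(100\lambda)$ and set
\[
m=2\cdot10^4\lambda^4N^{0.358},\qquad n=400\lambda N^{0.642},\qquad
B=\Big\lfloor\min\Big\{N^{0.321},\frac1{3\eta\lambda}\Big\}\Big\rfloor .
\]
Then \eqref{eq:param} holds and $B\ge1$. If $n\ge N$, we take $K=[N]$ and update every edge directly. In that case $N$ is bounded by a polynomial in $\lambda$, so we assume $n<N$ from now on.

\mypar{Stored graph}
Divide time into blocks of $B$ rounds. The intercept $\bar\tau(0)$ changes all weights of an agent by the same factor, so we omit it and store the remaining part $\tilde a_q$ of $a_q$. The corrections $\sigma_q$ are applied at once. The contribution of $g_t^{(p)}=\nabla\bar\tau_t^{(p)}$ is applied only at the end of the block. The true and stored matrices are thus related by
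\[
S^{(p,q)}=\tilde S^{(p,q)}-\eta G^{(p,q)},\qquad G^{(p,q)}=\sum_sg_s^{(p)}\big(z_s^{(p,q)}\big)^\top,
\]
where $s$ runs over the completed rounds of the current block. We retain $g_s^{(p)}$, $U_s^{(p)}$ and $\phi_s^{(q)}$ for those rounds. Each agent keeps the numbers $e^{\tilde a_q}\cosh\|\tilde S_q\|$ in a balanced binary tree of partial sums. Let $\tilde w$ be their normalization.

\mypar{Choice of the pool}
In each round, one set $P_0$ is drawn for the whole network. It contains each partner independently with probability $n/N$. Each agent sets $K=\{q:\tilde w_q\ge1/(4m)\}$ and makes a Poisson number of independent draws from $\tilde w$, with mean $4m$. Its pool consists of the partners outside $K$ that were drawn or belong to $P_0$.

\begin{myThm}\label{thm:main}
Assume \eqref{eq:sep}, AS1 and AS2, and let $\eta\le1/(100\lambda)$. Every agent of the network satisfies both bounds of Theorem~\ref{thm:regret}. For every fixed $\epsilon>0$, the expected total cost of $T$ rounds is
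\[
O\big(TN^{1.68}+(1+\eta T)N^{2+\epsilon}\big).
\]
In particular, if $T\ge2\cdot10^4\lambda^2\ln2N$, then $\eta=\sqrt{4\ln(2N)/(3T)}$ gives every agent
\[
\E\,\Reg_T\le\sqrt{\frac{3\ln2N}T}
\]
at an expected amortized cost of $O(N^{1.68}+N^{2+\epsilon}/\sqrt T)$ per round.
\end{myThm}

\begin{proof}
\emph{Correctness.} By \eqref{eq:tangent}, $\|S_q-\tilde S_q\|\le\eta\lambda B\le\frac13$. Since $\ln\cosh$ is $1$-Lipschitz,
\[
e^{-1/3}\le\frac{\cosh\|S_q\|}{\cosh\|\tilde S_q\|}\le e^{1/3},\qquad\text{and hence}\qquad w_q\le e^{2/3}\tilde w_q\le2\tilde w_q .
\]
The numbers of draws of different partners are independent Poisson variables. So each $q\notin K$ enters the pool independently, with probability
\[
\pi_q=1-(1-n/N)e^{-4m\tilde w_q}.
\]
This is at least $n/N$. As $4m\tilde w_q<1$, it is also at least $1-e^{-4m\tilde w_q}\ge2m\tilde w_q\ge mw_q$. Thus \eqref{eq:pi} holds.

To draw $q_0$, propose $q\sim\tilde w$ and accept it with probability $e^{-1/3}\cosh\|S_q\|/\cosh\|\tilde S_q\|$. The accepted partner has law exactly $w$, and the expected number of proposals is at most two. The ratios $y_J$ require the weights only up to a common factor, so the normalizer of $w$ is never needed. Each agent therefore runs exactly the unit of Section~\ref{sec:unit}. Sharing $P_0$ does no harm, because Theorem~\ref{thm:regret} uses no independence between agents.

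\emph{Ends of blocks.} By \eqref{eq:sep},
\begin{equation}\label{eq:product}
G^{(p,q)}_{ij}=\sum_k\sum_s\big[g^{(p)}_{s,i}\,U^{(p)}_{s,jk}\big]\,\phi^{(q)}_{s,k}.
\end{equation}
For fixed $i,j,k$, the inner sum is the $(p,q)$ entry of the product of an $N\times B$ matrix and a $B\times N$ matrix. By MM1, updating all stored matrices and rebuilding all trees costs $O(N^{2+\epsilon})$. We may assume $\epsilon\le0.001$. Since $1/B\le2N^{-0.321}+6\eta\lambda$, these updates and the initialization fit within the stated total.

\emph{Partners in $P_0$.} In each round we evaluate \eqref{eq:product} on $[N]\times P_0$. Put $r=\lceil N^{0.642}\rceil$, so that $B\le\sqrt r$. Cover $[N]\times P_0$ by $\lceil N/r\rceil\lceil|P_0|/r\rceil$ tiles of size $r\times r$ and apply MM2 to each. As $\E|P_0|\le400\lambda r$, the expected cost is $O(Nr^{1.05})=O(N^{1.675})$.

\emph{Other partners.} An agent finds $K$ in $O(m\log N)$ operations, by descending through the tree nodes of relative mass at least $1/(4m)$. A draw from $\tilde w$ costs $O(\log N)$. The set $K$, the Poisson draws and the proposals for $q_0$ involve $O(m)$ partners in expectation. For each of them we sum $G^{(p,q)}$ directly in $O(B)$ operations. The expected cost per round for all agents is $O(Nm(B+\log N))=O(N^{1.679})$.

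\emph{Predictions and corrections.} For $q\in P$ we have $\mathbf 1\{q\in J_i\}=(1+s_qH_{i,j(q)})/2$. Hence one fast Hadamard transform per coordinate gives the numerators and denominators of all $y_{J_i}$. After $M$ evaluations of the loss and its gradient, a second transform gives all the differences \eqref{eq:had}. Applying the corrections takes $|P|$ tree updates. Since $M\le2|P|+1$ and $\E|P|\le n+4m$, the expected cost per round is $O(N(n+m)\log N)=O(N^{1.65})$.

Adding these costs proves the total bound. The last statement follows by substituting $\eta$ and absorbing $\sqrt{\ln2N}$ into $N^\epsilon$.
\end{proof}

\subsection{Comparison with previous works}
For every learning rate, the right side of \eqref{eq:old} is at least $(2\sqrt{\ln N}+CL)/\sqrt T$. The tuned bound of Theorem~\ref{thm:main} is smaller for all $N\ge8$, and for $T\ge N^{0.65}$ it costs $O(N^{1.68})$ per round. Prediction with limited advice~\cite{Seldin} would lose a factor $N^{0.16}$ in regret at that cost.

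The order of the regret cannot be improved, although we do not claim the best constant. To see this, take independent uniform signs as features and targets, with the loss $(1-xy)/2$ for target $x$. Every forecaster has expected loss $T/2$. For $N\ge2$ and $T\ge\ln N$, the best partner does better by $\Omega(\sqrt{T\ln N})$ in expectation, as in the classical lower bound for experts~\cite{CBL}.

It remains to explain why short horizons are expensive. A \emph{graph forecaster} lists, before seeing the features of a round, a nonempty set of edges for each agent, with convex weights and parameters of norm at most one. It then predicts the weighted aggregate. Both CoPU and S-CoPU have this form.

\begin{myProp}\label{prop:lower}
Suppose that, at some horizon $T$, a graph forecaster achieves $\E\,\Reg_T\le\varepsilon$ for every agent on all streams with scalar features \eqref{eq:sep} that satisfy AS1 and AS2 with $\lambda=1$. Let $\mathcal T$ bound its expected total cost. Then the least Hamming distance between two sets of $N$ points in $\{-1,1\}^k$ can be approximated from above within $20\varepsilon k$, with probability at least $4/5$, in $O(k\mathcal T)$ operations.
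\end{myProp}

\begin{proof}
Call the points $x^{(p)}$ and $u^{(q)}$, their distances $D_{pq}$, and the least distance $D^*$. Append $k$ ones to every point. The average of $x_i^{(p)}u_i^{(q)}$ over the $2k$ coordinates is then $1-D_{pq}/k\ge0$.

In each round draw a uniform coordinate $i$, and set $z^{(p,q)}=u_i^{(q)}$ and $\ell^{(p)}(y)=(1-x_i^{(p)}y)/2$. The edge $(p,q)$ has expected loss at least $D_{pq}/(2k)$ for every parameter in $[-1,1]$, with equality at the parameter $1$.

Run the forecaster and output the least distance $\hat D$ among all edges it ever lists. Every agent has expected average loss at least $\E\hat D/(2k)$. The regret bound for an agent in a closest pair gives $\E(\hat D-D^*)\le2\varepsilon k$. By Markov's inequality, $\hat D\le D^*+20\varepsilon k$ with probability at least $9/10$. Stopping the forecaster after $10\mathcal T$ operations adds at most $1/10$ to the failure probability. Generating the stream costs $O(NT)=O(\mathcal T)$, and checking an edge costs $O(k)$.
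\end{proof}

Rubinstein~\cite{Rubinstein} proved the following under the Strong Exponential Time Hypothesis, which we assume here for randomized algorithms. For every $\kappa>0$ there are $\varepsilon_0,c>0$ such that $D^*$ cannot be approximated within a factor $1+\varepsilon_0$ in time $O(N^{2-\kappa})$, even for $k\le c\log N$.

Fix $\kappa<1/2$, and choose a constant $\nu>0$ so that Hamming balls of radius $\nu k$ have at most $\sqrt N$ points. Enumerating these balls settles the case $D^*\le\nu k$ in time $O(N^{3/2}\log N)$. In the remaining case, Proposition~\ref{prop:lower} with $\varepsilon=\nu\varepsilon_0/20$ gives the required factor. So a graph forecaster whose regret tends to zero as $N\to\infty$ cannot have total cost $N^{2-\Omega(1)}$.

In particular, if $T=N^{o(1)}$ and $T/\ln N\to\infty$, the optimal regret cannot be reached at cost $N^{2-\Omega(1)}$ per round. Theorem~\ref{thm:main} reaches it at such a cost whenever $T\ge N^{\Omega(1)}$.

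\section{Conclusion}\label{sec:conclusion}
Every agent can compete with its best partner at the optimal rate while the system spends $O(N^{1.68})$ amortized operations per round on long streams. The result holds for the linear model of~\cite{Li} and all convex losses covered by its assumptions. The memory remains quadratic in $N$, and the method does not cover nonlinear predictors such as LSTMs. The best possible exponent for long streams is open.

\end{document}
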